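# One Position at a Time: A Simpler Proof of the Guarantees of SCORE

Claude

*Autonomous unpublished manuscript*

## Abstract

SCORE audits a black-box language model by ranking its scores among those of a trusted reference and testing the ranks for uniformity. Its main theorem states that, under model equality, these randomized ranks are exactly uniform and independent, for every reference sample size and in the presence of ties. Existing proofs handle ties by conditioning on the pooled scores, or by constructing another rank or test and transferring the result back. We compute the probability of each rank directly. It is the expectation of one of $m+1$ identically distributed fractions whose sum is one. The same calculation gives type I error control. We also prove SCORE's consistency theorem by taking the expectation of one inequality, using only the variance of a binomial distribution. All three theorems keep their original hypotheses and conclusions, and the sufficient number of probes falls by a factor of about 3.7 at the default settings.

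## 1 Introduction

A client of a hosted language model usually sees only the text it returns, so any check on which model is being served has to be statistical. SCORE (Anonymous, 2026) is such a check. For each probe text, it computes one target score $S_0$ and $m$ reference scores $S_1,\dots,S_m$. It then ranks $S_0$ among them and applies a Monte Carlo uniformity test to the ranks from all probes.

The audit rests on Theorem G.2 of that paper, which states that the ranks are exactly i.i.d. uniform under the null. We take this as the main theorem. We also prove the paper's other two theorems, on type I error (G.3) and consistency (G.5).

Without ties, the main theorem follows at once from symmetry. Scores computed from text are discrete, however, and existing proofs spend most of their effort on ties. Table 1 lists the devices they use.

Table 1: Proofs of exact rank uniformity with ties. A check means that the proof avoids *conditioning on the multiset of scores* (Cond.), *an extra tie-breaker for every score* (Tie-br.), or *an auxiliary randomized test* (Test).

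| Proof | Cond. | Tie-br. | Test |
|---|---|---|---|
| This paper | ✓ | ✓ | ✓ |
| Tie blocks (Anonymous, 2026; Deng & Fu, 2026) | ✗ | ✓ | ✓ |
| Tie-breakers (Dufour, 2006; Saad et al., 2019) | ✓ | ✗ | ✓ |
| Randomized threshold (Hoeffding, 1952; Hemerik & Goeman, 2018) | ✓ | ✓ | ✗ |

None of these devices is needed if one looks at a single position $r$ of the sorted list. Let $I_j$ indicate that $S_j$ equals the value in that position. Then

$$\Pr(\text{rank}=r)=\mathbb E\left[\frac{I_0}{I_0+\cdots+I_m}\right]=\frac1{m+1}.$$

This paper makes two contributions:

- **A direct proof of exact validity.** The calculation above proves the main theorem. Applied to the test statistics, it also proves type I error control.
- **Power without empirical-process theory.** One inequality gives both consistency and a smaller sufficient probe count. It replaces the original analysis's use of the Glivenko–Cantelli theorem and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

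## 2 Related Work

**Exact ranks with ties.** The uniformity statement is classical. It is also known as the exactness of smoothed conformal p-values (Vovk et al., 2005; Angelopoulos et al., 2024), and Zhu et al. (2026) use rank uniformity for API auditing. Anonymous (2026) condition on the multiset of scores, list its tie blocks, find the probability of each block, and combine the laws within blocks. Deng & Fu (2026, Proposition 1) and Corradini et al. (2026, Lemma S1) argue in the same way. Dufour (2006) and Saad et al. (2019) attach a uniform tie-breaker to every score, and Kuchibhotla (2020) uses additive jitter. To reach SCORE's rank through tie-breakers, one shows that the augmented scores are almost surely distinct and applies symmetry to them. A second symmetry argument, inside the tie block, then matches the two randomizations.

**Closest earlier arguments.** Summing an identity over symmetric roles and taking expectations is the method of Hoeffding (1952). He constructs a test with an order statistic as its threshold and a data-dependent rejection probability on the boundary. Uniformity follows once this test is identified with a randomized p-value (Hemerik & Goeman, 2018, Proposition 3 and Section 3.4). Our fraction is the difference of his test functions at two consecutive levels. Computing that difference directly removes the exceedance count, the boundary probability, and the identification step. Xu et al. (2026, Appendix B.11) observe that averaging a function of the rank over tie blocks preserves its total, and they use this conditionally on the multiset. For an indicator function, their averages equal our fractions. Writing the fractions through one order statistic gives them a common denominator, so neither a sum over blocks nor conditioning is needed. The case $r=m$, in which tied winners share a prize, is folklore.

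**Monte Carlo tests and their power.** Validity with finitely many simulations goes back to Dwass (1957), and Kim & Schrab (2023) give general consistency results for resampling tests. Bounding power through low moments is the approach of Fromont et al. (2013), Kim et al. (2022), and Domingo-Enrich et al. (2025). We follow that approach, but bound the simulated critical value by a sum, which avoids any comparison of quantiles. The original finite-sample bound for SCORE uses DKW with the sharp constant of Massart (1990), for which Reeve (2024) and Le Boudec (2026) give shorter proofs. Our arguments do not use that inequality.

## 3 Problem Formulation

**Models.** We use the setting of Anonymous (2026). At a prompt $q$, the target and reference endpoints return text with laws $\pi_{\rm tgt}(\cdot\mid q)$ and $\pi_{\rm ref}(\cdot\mid q)$. The decoding configuration is fixed.

**Audit distribution.** The probes $X_1,\dots,X_n$ are i.i.d. with law $\xi$. Each probe determines a finite list of prompts, one for each lexical position and prefix condition. Let $\mu$ be the law of a uniformly chosen prompt from the list of a random probe.

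**Scores.** A *block* for probe $x$ consists of $K$ completions of each of its prompts, all from one endpoint. A measurable map $f_x$ sends a block to a real score. SCORE uses a semantic-contrast map, but its form plays no role in the proofs. Probe $X_i$ yields a target score $S_{i0}$ and reference scores $S_{i1},\dots,S_{im}$, each from its own block.

**Hypotheses.** The null $H_0$ is that the two prompt–response laws coincide. Equivalently, $\pi_{\rm tgt}(\cdot\mid q)=\pi_{\rm ref}(\cdot\mid q)$ for $\mu$-almost every $q$. The alternative $H_1$ is its negation.

## 4 Method

This section recalls the two stages of SCORE in the form used by our proofs.

### 4.1 Randomized Ranks

Write $C_i^<=\#\{j\ge1:S_{ij}<S_{i0}\}$ and $C_i^==\#\{j\ge1:S_{ij}=S_{i0}\}$. With seeds $Z_i,U_i$ uniform on $[0,1)$, set

$$N_i:=C_i^<+\lfloor(C_i^=+1)Z_i\rfloor,\qquad R_i:=\frac{N_i+U_i}{m+1}.\tag{1}$$

If the $m+1$ scores are sorted into positions $0,\dots,m$, the value $S_{i0}$ fills positions $C_i^<,\dots,C_i^<+C_i^=$. Thus **$N_i$ is a uniform choice among the positions that hold the target's value.**

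### 4.2 Uniformity Test

**Statistic.** Let $R_{(1)}\le\dots\le R_{(n)}$ be the sorted ranks, $\widehat F$ their empirical CDF, and $c_i=(2i-1)/(2n)$. Write $\|\cdot\|$ for the $L^2[0,1]$ norm and $\mathrm{id}(u)=u$. The Cramér–von Mises statistic is

$$\omega_{\rm obs}^2:=\frac1{12n}+\sum_{i=1}^n(R_{(i)}-c_i)^2=n\|\widehat F-\mathrm{id}\|^2.\tag{2}$$

The second equality is classical. To check it, use $n\widehat F(u)^2=\sum_i2c_i\,\mathbb I[R_{(i)}\le u]$ and $\sum_ic_i^2=n/3-1/(12n)$. Both sides then expand to $n/3+\sum_i(R_{(i)}^2-2c_iR_{(i)})$.

**Decision.** Let $\omega_1^2,\dots,\omega_B^2$ be the same statistic for $B$ simulated samples, each of $n$ independent uniforms. For $0<\alpha<1$, put

$$M:=\#\{b:\omega_b^2\ge\omega_{\rm obs}^2\},\qquad \widehat p:=\frac{1+M}{B+1},\qquad k:=\lfloor\alpha(B+1)\rfloor.$$

The test rejects when $\widehat p\le\alpha$, that is, when $M<k$.

## 5 Theoretical Analysis of SCORE

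We work under Assumption G.1 of Anonymous (2026), restated below. Let $\mathcal G$ denote the audit design together with the realized probes.

**Assumption 5.1 (Sampling protocol).** The design, including the score maps, is chosen in advance, and each score map is defined on every possible block. Given the probes, all completions are independent draws from their endpoints' fixed kernels. The seeds $Z_i,U_i$ and the simulated uniforms are mutually independent, and independent of the probes and completions.

Under $H_0$, the prompts at which the kernels differ form a $\mu$-null set. Every prompt in a probe's list has positive conditional probability, so almost no probe has such a prompt in its list. Given $\mathcal G$, the $m+1$ blocks of each probe are therefore i.i.d., and so are their scores. This reduction is the same as in the original paper.

### 5.1 Exact Finite-Sample Validity

**Theorem 5.2 (Exact ranks; Theorem G.2 of SCORE).** *Suppose that $H_0$ and Assumption 5.1 hold, and let $m\ge1$. Given $\mathcal G$, each $N_i$ is uniform on $\{0,\dots,m\}$, and $R_1,\dots,R_n$ are i.i.d. uniform on $[0,1]$. The score distributions are unrestricted and may have atoms.*

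*Proof.* Work given $\mathcal G$ and drop the index $i$. Fix $r\in\{0,\dots,m\}$, let $S_{(r)}$ be the value in sorted position $r$, and put $I_j=\mathbb I[S_j=S_{(r)}]$.

The rank $N$ is a uniform choice among the positions that hold $S_0$. Position $r$ is one of them exactly when $I_0=1$, and in that case there are $I_0+\dots+I_m$ of them. Hence

$$\Pr(N=r)=\mathbb E\left[\frac{I_0}{I_0+\cdots+I_m}\right]=\frac1{m+1}.\tag{3}$$

For the last equality, note that the denominator is at least one and the $m+1$ fractions $I_j/(I_0+\dots+I_m)$ sum to one. They have the same law, because swapping $S_0$ and $S_j$ preserves both $S_{(r)}$ and the joint law of the scores.

Since $U$ is an independent uniform, $N+U$ is uniform on $[0,m+1)$, so $R$ is uniform on $[0,1]$. Different probes use independent blocks and seeds, so their ranks are independent. □

**Theorem 5.3 (Type I error; Theorem G.3 of SCORE).** *Under $H_0$ and Assumption 5.1, for all $n,m,B\ge1$ and $0<\alpha<1$,*

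$$\Pr(\widehat p\le\alpha\mid\mathcal G)\le\frac{k}{B+1}\le\alpha.$$

*The same bound holds unconditionally.*

*Proof.* Given $\mathcal G$, the variables $-\omega_{\rm obs}^2,-\omega_1^2,\dots,-\omega_B^2$ are i.i.d. by Theorem 5.2. Let $N'$ be the integer rank (1) of the first among them, formed with a fresh seed. Then $N'\le M$, and calculation (3) shows that $N'$ is uniform on $\{0,\dots,B\}$. Thus

$$\Pr(M<k\mid\mathcal G)\le\Pr(N'<k\mid\mathcal G)=\frac{k}{B+1}.$$

Taking expectations removes the conditioning. □

Both proofs hold the probes fixed. They therefore also cover any deterministic set of probes at whose prompts the kernels agree.

### 5.2 Power Against Detectable Alternatives

We no longer assume $H_0$ or condition on the probes. Since the probes are i.i.d., so are the ranks. Let $F$ be their common CDF and let $\Delta:=\|F-\mathrm{id}\|$. These are $H_m$ and $\Delta_m$ in the original paper. The per-probe design, including $m$, stays fixed as $n$ varies.

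**Theorem 5.4 (Consistency; Theorem G.5 of SCORE, with a rate).** *Under Assumption 5.1 with i.i.d. probes, suppose that $(B+1)^{-1}\le\alpha$. For every $n$,*

$$n\Delta^2\,\Pr(\widehat p>\alpha)\le\frac12+\frac{B}{3k}.\tag{4}$$

*In particular, if $\Delta>0$, the power tends to one as $n\to\infty$. If $\Delta=0$, then $\Pr(\widehat p\le\alpha)\le k/(B+1)$, whether or not $H_0$ holds.*

*Proof.* If the test does not reject, at least $k\ge1$ simulated statistics reach $\omega_{\rm obs}^2$, so $k\,\omega_{\rm obs}^2\le\sum_b\omega_b^2$. Also, $\Delta^2\le2\|\widehat F-F\|^2+2\|\widehat F-\mathrm{id}\|^2$. By (2), every outcome therefore satisfies

$$n\Delta^2\,\mathbb I[\widehat p>\alpha]\le2n\|\widehat F-F\|^2+\frac2k\sum_{b=1}^B\omega_b^2.\tag{5}$$

Since $n\widehat F(u)\sim\mathrm{Binomial}(n,F(u))$,

$$\mathbb E\big[n\|\widehat F-F\|^2\big]=\int_0^1F(u)(1-F(u))\,du\le\frac14.$$

The same formula with $F=\mathrm{id}$ gives $\mathbb E\,\omega_b^2=1/6$. Taking expectations in (5) proves (4).

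If $\Delta=0$, then $F=\mathrm{id}$ almost everywhere on $[0,1]$. Since $F$ is right-continuous, the ranks are i.i.d. uniform, and the proof of Theorem 5.3 applies without conditioning. □

**Corollary 5.5 (Sufficient probe count).** *In the setting of Theorem 5.4, let $\Delta>0$ and $0<\gamma<1$. The power is at least $1-\gamma$ whenever*

$$n\ge\frac1{\gamma\Delta^2}\left(\frac12+\frac B{3k}\right).\tag{6}$$

*Proof.* Divide (4) by $n\Delta^2$. □

Proposition G.6 of Anonymous (2026) asks for

$$n>\frac1{\Delta^2}\max\left\{2\log\frac4\gamma,\ \frac{4B}{3k\gamma}\right\}.$$

Since $k\le B$, we have $\frac12+\frac B{3k}\le\frac{5B}{6k}<\frac{4B}{3k}$, so that condition always implies (6). At the default values $B=9999$ and $\alpha=0.05$, the coefficient of $1/(\gamma\Delta^2)$ falls from $26.664$ to $7.166$. Appendix A recovers the remaining assertion of that proposition, also without DKW.

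## 6 Conclusion

The three theorems behind SCORE follow from two short calculations. Identity (3) gives exact ranks and type I error control, with ties accounted for by its denominator. Inequality (5) gives consistency and an explicit probe count. Beyond the definitions, the proofs use only symmetry, elementary inequalities, and the binomial variance.

**Limitations and Future Work.** Rank uniformity is a known fact whose earlier proofs are already short, and the symmetry principle we use is Hoeffding's. Our gain on that theorem is the removal of the constructions in Table 1. An identity as elementary as (3) may also have appeared in work unknown to us. We do not revisit the large-$m$ limit or the local alternatives of the original paper (Proposition G.4 and Corollary G.7), on which its theorems do not depend. The constants in (6) are not claimed to be optimal.

## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

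## A Further Finite-Sample Power Analysis

This appendix is not needed for Section 5. It proves Eq. (38) of Anonymous (2026) with the same constants. We use Hoeffding's lemma (Hoeffding, 1963): if $Y$ takes values in $[0,1]$, then $\mathbb E\,e^{s(Y-\mathbb EY)}\le e^{s^2/8}$ for every real $s$. Controlling a norm through its hyperbolic cosine is a device familiar from Pinelis (1994).

**Proposition A.1 (Finite-sample power).** *In the setting of Theorem 5.4, let $\Delta>0$ and $\vartheta=\min\{1,2/(3n\Delta^2)\}$. Then*

$$\Pr(\widehat p>\alpha)\le2e^{-n\Delta^2/2}+\Pr\{\mathrm{Binomial}(B,\vartheta)\ge k\}.$$

*Proof.* Put $D=\widehat F-F$ and $\lambda=2n\Delta$. The function $y\mapsto\cosh(\lambda\sqrt y)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Apply Jensen's inequality in $u$, and then Hoeffding's lemma to the $n$ independent indicators in $\widehat F(u)$. This gives

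$$\mathbb E\cosh(\lambda\|D\|)\le\int_0^1\mathbb E\cosh(\lambda D(u))\,du\le e^{\lambda^2/(8n)}.$$

By Markov's inequality and $\cosh t\ge e^t/2$,

$$\Pr(\|D\|>\Delta/2)\le2e^{\lambda^2/(8n)-\lambda\Delta/2}=2e^{-n\Delta^2/2}.$$

The remaining step follows the original proof. If $\|D\|\le\Delta/2$, then (2) and the triangle inequality give $\omega_{\rm obs}^2\ge n\Delta^2/4$. Failure to reject then requires at least $k$ of the $B$ events $\{\omega_b^2\ge n\Delta^2/4\}$. These events are independent, and each has probability at most $\vartheta$ by Markov's inequality and $\mathbb E\,\omega_b^2=1/6$. A union bound completes the proof. □
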